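# On the Matching Condition in Strategic Communication with Side Information

Claude

*Autonomous unpublished manuscript*

*Abstract*—Akyol, Langbort and Başar gave a necessary and sufficient condition for an uncoded linear strategy to be optimal, over all block lengths, in quadratic-Gaussian strategic communication with receiver side information. This paper gives a short, self-contained proof of their theorem for every nonsingular source covariance and every positive, finite signal-to-noise ratio. A difference of two squares reduces the game to the estimation of one Gaussian variable. Sufficiency then follows from the maximum entropy inequality, and necessity from an explicit scalar encoder with two slopes. No coding theorem is used. The proof also shows that, when the condition fails, the linear strategy is suboptimal even among single-letter strategies.

## I. INTRODUCTION

Consider a transmitter that observes a source $X$ and a bias $\theta$, and commits to an encoding mapping for a Gaussian channel. The receiver estimates $X$ from the channel output and from side information (SI) $W$, while the transmitter wants this estimate to be close to $X+\theta$. The main result of Akyol, Langbort and Başar [1, Theorem 9] is that, for Gaussian variables and quadratic costs, uncoded linear transmission is optimal exactly when the statistics satisfy a matching condition.

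The argument in [1] passes through a strategic Wyner-Ziv coding theorem, the optimality of Gaussian test channels, and an optimization over those channels. Gaussian optimality is in turn referred to the point-to-point equilibrium, which is derived in [2] from the functional representation lemma and maximal correlation. The present work replaces this chain with three elementary steps: an algebraic identity, the usual entropy bound, and a change of the encoder's slope on one tail of the source. The last step also settles the single-letter question left open in [1, Remark 4]. Two auxiliary claims of [1] need correction (Remarks 1 and 3), but the theorem stands.

Several of the ideas have precedents. The identity is a two-dimensional, conditional form of Tamura's diagonalization of quadratic persuasion problems [3]. Without SI, such diagonalizations are applied to privacy games, including over a Gaussian channel, in [4], and to rate-constrained persuasion in [5]. The sufficiency argument is Goblick's [6]. A general coding theorem for strategic communication with SI over finite alphabets appears in [7].

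In the non-strategic problem with SI, nonlinear single-letter mappings are known, by numerical evaluation, to outperform linear ones [8], [9]. We are not aware of an earlier proof covering every power and every nonzero correlation. Our encoder was suggested by the superposition of coded and uncoded signals in [10], with a low-rate threshold quantizer (cf. [11]) in place of the vector quantizer.

## II. PRELIMINARIES

### A. Notation

Logarithms are natural, and $\mathsf h$ denotes differential entropy. For a linear combination $Z$ of $X$ and $\theta$, we write

$$\tilde Z=Z-\mathbb E\{Z|W\},\qquad v(Z)=\mathbb E\{\tilde Z^2\}.$$

When the receiver observes $(Y^n,W^n)$, we write

$$m(Z)=\frac1n\sum_{i=1}^n\mathbb E\big\{(Z_i-\mathbb E\{Z_i|Y^n,W^n\})^2\big\}.$$

Thus $m(Z)\le v(Z)$, and only $m(Z)$ depends on the encoder.

Besides the basic rules for mutual information, we use one fact from information theory [12]. A random vector $\xi\in\mathbb R^n$ with $\mathbb E\|\xi\|^2\le n\sigma^2$ satisfies

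$$\mathsf h(\xi)\le \frac n2\log(2\pi e\sigma^2).\tag{1}$$

### B. An Overview of the Setting

The triples $(X_i,\theta_i,W_i)$ are i.i.d. zero-mean Gaussian with covariance

$$R_{X\theta W}=\sigma_X^2\begin{bmatrix}1&\rho_{X,\theta}&\rho_{X,W}\\ \rho_{X,\theta}&r_\theta&\rho_{\theta,W}\\ \rho_{X,W}&\rho_{\theta,W}&r_W\end{bmatrix}.$$

We take this matrix to be nonsingular throughout. Some such assumption is implicit in [1]: if $W=X$, for example, all encoders have the same cost and the coefficients defined below are undetermined.

An $n$-letter encoder maps $(X^n,\theta^n)$, possibly at random, to $U^n$ with $\mathbb E\|U^n\|^2\le nP_T$. The receiver observes $W^n$ and $Y^n=U^n+N^n$. The noise is i.i.d. $\mathcal N(0,\sigma_N^2)$ and independent of the sources and of $U^n$. By scaling, we take the noise variance to be $1$ and the power limit to be $P=P_T/\sigma_N^2\in(0,\infty)$. The capacity is $C=\frac12\log(1+P)$.

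The receiver minimizes its mean squared error, so it responds with $\hat X_i=\mathbb E\{X_i|Y^n,W^n\}$. The transmitter's cost is

$$D_E=\frac1n\sum_{i=1}^n\mathbb E\{(X_i+\theta_i-\hat X_i)^2\}.$$

A strategy is *Shannon sense optimal* if no encoder of any block length has a smaller $D_E$.

The theorem of [1] involves two coefficients, each defined by a single-letter problem with the same receiver response. Their existence and uniqueness are proved below.

- $\alpha_{SI}$ is the coefficient for which $Y=X+\alpha_{SI}\theta$ minimizes $D_E$ when there is no channel noise.
- For $R>0$, $\beta(R)$ is the coefficient for which a channel $Y=X+\beta(R)\theta+S$, with independent Gaussian $S$, minimizes $D_E$ among all test channels $p(y|x,\theta)$ with $I(X,\theta;Y)-I(Y;W)\le R$.

The linear strategies in question [1, (23)–(24)] are

$$g(X,\theta)=\sqrt{\frac{P}{\mathbb E\{(X+\alpha_{SI}\theta)^2\}}}\,(X+\alpha_{SI}\theta),\qquad h(Y,W)=\mathbb E\{X|Y,W\}.\tag{2}$$

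## III. NOISELESS EQUILIBRIUM

We first separate what the transmitter wants to reveal from what it wants to hide. Let $A=\sqrt{v(X+2\theta)/v(X)}>0$, and define

$$T=(X+2\theta)+AX,\qquad V=(X+2\theta)-AX.$$

Then $T=(1+A)(X+\alpha\theta)$, where $\alpha=2/(1+A)$. The choice of $A$ gives

$$\mathbb E\{\tilde T\tilde V\}=v(X+2\theta)-A^2v(X)=0.$$

Since $\tilde V$ is also uncorrelated with $W$, it is independent of $(T,W)$. Put $D_0=\mathbb E\{\theta^2\}-v(V)/(4A)$.

**Lemma 1.** *For every block length and every observation $Y^n$,*

$$D_E\ge D_0+\frac{m(T)}{4A}.\tag{3}$$

*Equality holds if $Y^n$ is a function of $T^n$ and of noise independent of the sources. The inequality is strict if $n=1$ and $Y=X+\beta\theta+S$, where $\beta\ne\alpha$ and $S$ is independent Gaussian noise, possibly zero.*

*Proof.* Fix $i$ and let $e_Z=Z_i-\mathbb E\{Z_i|Y^n,W^n\}$, which is linear in $Z$. Since $e_X$ is orthogonal to $\theta_i-e_\theta$,

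$$\mathbb E\{(\theta_i+e_X)^2\}=\mathbb E\{\theta^2\}+\mathbb E\{e_X(e_X+2e_\theta)\}=\mathbb E\{\theta^2\}+\frac{\mathbb E\{e_T^2-e_V^2\}}{4A}.$$

Averaging over $i$ yields

$$D_E=\mathbb E\{\theta^2\}+\frac{m(T)-m(V)}{4A},\tag{4}$$

and $m(V)\le v(V)$ gives (3). If $Y^n$ is generated from $T^n$ alone, then $\tilde V^n$ is independent of $(Y^n,W^n)$, so $m(V)=v(V)$.

For the last claim, note that $\mathbb E\{\tilde V\theta\}\neq0$. Otherwise $\tilde V$ would be orthogonal to both $T$ and $\theta$, hence to $V$, contradicting $v(V)>0$. Therefore $\mathbb E\{\tilde VY\}=(\beta-\alpha)\mathbb E\{\tilde V\theta\}\ne0$. Adding a suitable multiple of $Y$ then improves the estimate $\mathbb E\{V|W\}$, so $m(V)<v(V)$. □

In particular, $D_E\ge D_0$ always, and the noiseless signal $X+\beta\theta$ attains $D_0$ exactly when $\beta=\alpha$. Hence $\alpha_{SI}=\alpha$, and the encoder in (2) sends a multiple of $T$ at full power.

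## IV. STRATEGIC WYNER-ZIV PROBLEM

We next identify $\beta(R)$. We have $\mathsf h(T^n|W^n)=\frac n2\log(2\pi e\,v(T))$. Applying (1) to the estimation error gives $\mathsf h(T^n|Y^n,W^n)\le\frac n2\log(2\pi e\,m(T))$. Subtracting,

$$I(T^n;Y^n|W^n)\ge\frac n2\log\frac{v(T)}{m(T)}.$$

Together with (3), this shows that

$$I(T^n;Y^n|W^n)\le nR\quad\Longrightarrow\quad D_E\ge D_0+\frac{m(T)}{4A}\ge D_0+\frac{v(T)e^{-2R}}{4A}=:D^*(R).\tag{5}$$

**Lemma 2.** *For every $R>0$, $\beta(R)=\alpha$.*

*Proof.* By the Markov chain $Y-(X,\theta)-W$, the rate of a test channel equals $I(X,\theta;Y|W)$, which is at least $I(T;Y|W)$. So (5) applies to every test channel of rate at most $R$.

Take $Y=X+\alpha\theta+S$ with $\sigma_S^2=v(X+\alpha\theta)/(e^{2R}-1)$. This channel has rate $R$ and $m(T)=v(T)e^{-2R}$, so it attains $D^*(R)$ by Lemma 1. For any coefficient $\beta\ne\alpha$, inequality (3) is strict, and $D^*(R)$ is not attained. □

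**Remark 1.** *It is asserted in [1, Lemma 2 and Remark 3], and used in the proof of the main theorem there, that $\beta(R)$ varies with $R$. That assertion comes from the expression [1, (20)] for $D_E$, which omits the receiver's use of $W$. Here $\beta(R)$ has its defining meaning, the coefficient of the optimal test channel, and Lemma 2 shows that it is constant.*

## V. NOISY EQUILIBRIUM

The remaining ingredient is non-strategic: linear transmission of a Gaussian variable can always be improved when the SI is correlated with it. The encoder changes its slope on a far tail. With the help of the SI, the receiver detects this event, and the error saved outweighs the power spent.

**Lemma 3.** *Let $Z$ be a linear combination of $X$ and $\theta$ with $\mathbb E\{ZW\}\ne0$. There is a single-letter encoder of power $P$, depending only on $Z$, whose $m(Z)$ is strictly smaller than that of $U=\sqrt{P/\mathbb E\{Z^2\}}\,Z$.*

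*Proof.* Rescale $Z$ and $W$ so that $W=wZ+N'$, where $w\ne0$ and $Z,N,N'$ are independent $\mathcal N(0,1)$ variables. For a linear encoder $U=bZ$, the best estimate of $Z$ is $d_b(bY+wW)$, where

$$d_b=\frac1{1+b^2+w^2}.$$

Its error is $d_b(Z-bN-wN')$, with mean square $d_b$. We must improve on $d_a$, where $a=\sqrt P$.

*The encoder.* For a fixed slope $u$, chosen below, and a threshold $t\to\infty$, let

$$U=\begin{cases}bZ,&Z\le t,\\ uZ,&Z>t.\end{cases}$$

Put $\mu=\mathbb E\{Z^2\mathbf 1_{Z>t}\}$. Then $\mu\to0$, and

$$\mu\ge t^2\,\mathbb P(Z>t),\qquad \mu\ge t\,\mathbb E\{Z\mathbf 1_{Z>t}\}=\frac{t\,e^{-t^2/2}}{\sqrt{2\pi}}.\tag{6}$$

Choose $b>0$ to meet the power constraint, $b^2(1-\mu)+u^2\mu=P$. Then $b^2=P-(u^2-P)\mu+o(\mu)$, so

$$d_b=d_a+d_a^2(u^2-P)\mu+o(\mu).\tag{7}$$

*The estimator.* Let $q=u^2+w^2$ and

$$F=\frac{uY+wW}{q},\qquad M=\frac{uN+wN'}{q}\sim\mathcal N(0,1/q).$$

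On $\{Z>t\}$ we have $F=Z+M$. On $\{Z\le t\}$, $F$ coincides with the Gaussian variable $F_b=(ub+w^2)Z/q+M$, whose variance is

$$s_b^2=\frac{(ub+w^2)^2+q}{q^2}.$$

At $u=\sqrt{1+P}$, the vectors $(u,w)$ and $(a,w)$ are not parallel, because $w\neq0$. The Cauchy-Schwarz inequality then gives

$$(ua+w^2)^2<q(a^2+w^2)=q(q-1),$$

that is, $s_a<1$. By continuity, we can fix $u$ and $c$ such that

$$u^2<1+P,\qquad s_a<c<1.\tag{8}$$

Any estimator gives an upper bound on $m(Z)$. We use $\hat Z=F$ if $F>ct$, and $\hat Z=d_b(bY+wW)$ otherwise.

*The error.* Let $B$ be the event that exactly one of $Z>t$ and $F>ct$ holds. We split $\mathbb E\{(Z-\hat Z)^2\}$ into three parts.

1. On $\{Z\le t\}\setminus B$, the error is $d_b(Z-bN-wN')$. This variable has mean square $d_b$, of which at least $d_b^2\mu$ comes from $\{Z>t\}$. The contribution is therefore at most $d_b-d_b^2\mu$.

2. On $\{Z>t\}\setminus B$, the error is $-M$. The contribution is at most $\mathbb P(Z>t)/q$, which is $o(\mu)$ by (6).

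3. For $B$, the Gaussian tail bound gives
$$\begin{aligned}\mathbb P(B)&\le\mathbb P(Z>t)\,\mathbb P(M<-(1-c)t)+\mathbb P(F_b>ct)\\&\le e^{-(1+q(1-c)^2)t^2/2}+e^{-c^2t^2/(2s_b^2)}.\end{aligned}$$
Since $s_b\to s_a<c$, this is $O(e^{-\gamma t^2/2})$ for some $\gamma>1$. Also, $|Z-\hat Z|$ is at most a constant times $|Z|+|N|+|N'|$, uniformly for large $t$, so each of its moments stays bounded. Fix $\lambda\in(1/\gamma,1)$. By Hölder's inequality, the contribution of $B$ is $O(\mathbb P(B)^\lambda)$, which is $o(\mu)$ by (6).

Adding the three parts and using (7),

$$m(Z)\le d_a-d_a^2(1+P-u^2)\mu+o(\mu).$$

By (8), this is less than $d_a$ for large $t$. □

We can now prove the main result. The equivalence of (a) and (b) is [1, Theorem 9].

**Theorem 1.** *Let $R_{X\theta W}$ be nonsingular and $0<P_T/\sigma_N^2<\infty$. The following are equivalent.*

*(a) $\rho_{X,W}=-\rho_{\theta,W}\,\beta(R)$ at $R=\frac12\log(1+P_T/\sigma_N^2)$.*

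*(b) The linear strategies (2) are Shannon sense optimal.*

*(c) The linear strategies (2) are optimal among single-letter strategies.*

*Proof.* We have $\mathbb E\{TW\}=(1+A)\sigma_X^2(\rho_{X,W}+\alpha\rho_{\theta,W})$. By Lemma 2, condition (a) therefore says that $T$ is independent of $W$.

(a)⇒(b). For any encoder, data processing and (1) give

$$I(T^n;Y^n|W^n)\le I(U^n;Y^n)=\mathsf h(Y^n)-\mathsf h(N^n)\le nC.$$

Hence $D_E\ge D^*(C)$ by (5). If $T$ is independent of $W$, the encoder in (2) has $m(T)=v(T)/(1+P)=v(T)e^{-2C}$. It thus attains $D^*(C)$ by Lemma 1.

(b)⇒(c). This is immediate.

(c)⇒(a). If $\mathbb E\{TW\}\ne0$, Lemma 3 with $Z=T$ gives a single-letter encoder with a smaller $m(T)$ than that of (2). Both encoders depend only on $T$, so both satisfy (3) with equality. The new encoder therefore has a smaller $D_E$. □

**Remark 2.** *For block encoders of $T^n$, the infimum of $m(T)$ is known to be $v(T)/(1+P)$, by Wyner-Ziv coding followed by channel coding (see [13, Section III]). With Lemma 1, this shows that the infimum of $D_E$ is $D^*(C)$ whether or not (a) holds. It also gives a second proof of (b)⇒(a), since (2) has $m(T)=v(T)/(1+Pv(T)/\mathbb E\{T^2\})$. Lemma 3 avoids both coding theorems.*

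The proof of the theorem is complete. As a supplement, we show that no other linear encoder can take the place of (2).

**Corollary 1.** *Under the assumptions of Theorem 1, if (a) fails, then no encoder $U=c_1X+c_2\theta$ is optimal, even among single-letter strategies.*

*Proof.* Every such encoder has the form $kZ_\phi$, where

$$Z_\phi=\frac{T\cos\phi}{\sqrt{v(T)}}+\frac{V\sin\phi}{\sqrt{v(V)}},\qquad v(Z_\phi)=1.$$

For any encoder depending only on $Z_\phi$, the variable $\tilde Z_{\phi+\pi/2}$ is independent of $(Z_\phi,Y,W)$. Expanding $T$ and $V$ in $Z_\phi$ and $Z_{\phi+\pi/2}$ turns (4) into

$$D_E=D_0+\frac{v(T)-G(\phi)\,(1-m(Z_\phi))}{4A},\qquad G(\phi)=v(T)\cos^2\phi-v(V)\sin^2\phi.$$

Suppose $kZ_\phi$ is optimal. Comparison with (2) shows that $G(\phi)>0$, so the encoder minimizes $m(Z_\phi)$ among functions of $Z_\phi$. Hence it uses full power and, by Lemma 3, $Z_\phi$ is independent of $W$.

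The full-power linear encoder in direction $\psi$ has $1-m(Z_\psi)=P/(P+\mathbb E\{Z_\psi^2\})$. This factor is stationary at $\psi=\phi$, because $\mathbb E\{Z_\psi^2\}\ge1$ with equality there. Optimality thus forces $G'(\phi)=0$. Together with $G(\phi)>0$, this gives $\sin\phi=0$. So $T$ is independent of $W$, which is (a). □

**Remark 3.** *In [1, Lemma 3], (2) is described as the best linear strategy. This fails when both $T$ and $V$ are correlated with $W$, since then $G$ is stationary at $\psi=0$ and $\mathbb E\{Z_\psi^2\}$ is not. By Corollary 1, Theorem 1 holds whether "the linear strategies" means (2) or the best linear ones.*

## VI. DISCUSSION

For nonsingular scalar Gaussian sources and quadratic costs, the matching condition says that $T$, the one variable the transmitter wishes to reveal, is independent of the side information. The condition involves neither the power nor the noise level. When it holds, Goblick's argument applies to $T$. When it fails, an encoder with two slopes already does better than uncoded transmission.

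The improvement in Lemma 3 may be very small, and it relies on the power constraint being an average one. We have not determined the best single-letter encoder in the unmatched case, or how far its cost lies above $D^*(C)$.
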